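# A square-root threshold for explicit linear constraints in derivative-free optimization with inexact function values

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider smooth nonlinear programs in $n$ variables for which only function values are available, each with an arbitrary error of size at most $\nu$. Every evaluation must satisfy simple bounds and $r\le n$ further linear inequalities. We ask how large $r$ can be before this restriction reduces the attainable accuracy. For randomized methods, and in the worst case over the constraints, the threshold is $r=\sqrt n$, up to subpolynomial factors.

Suppose that $\nu$ and a Lipschitz constant $L$ for the gradient are known. We give a method that reaches a projected gradient of size $O((\sqrt n+r)^{1/2}\sqrt{L\nu}\,\log n)$, however degenerate the constraints are. The number of evaluations is polynomial in $n$ and in the ratio of the initial optimality gap to $\nu$. For $r\le\sqrt n$ this accuracy matches, up to logarithms, the best possible with such a budget when there are no constraints.

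For $r=\lfloor n^{1/2+\gamma}\rfloor$, with fixed $\gamma\in(0,1/2]$ and large $n$, we construct polytopes and strongly convex objectives on which $\exp(n^{\gamma/8})$ feasible evaluations cannot reliably bring the projected gradient below a constant times $n^{1/4+\gamma/28}\sqrt{L\nu}$. Under a constraint qualification, the upper bound extends to nonlinear equality constraints by means of an augmented Lagrangian.

## 1 Introduction

We study nonlinear programs of the form

$$
\begin{array}{ll}
\text{minimize} & f(x)\\
\text{subject to} & c(x)=0\\
& x\in\mathcal B=\{x\in\mathbb R^n \mid l\le x\le u,\ Ax\ge b\}.
\end{array}\tag{1}
$$

The matrix $A$ has $r$ rows, which we call the general linear constraints. The bounds may be infinite. Derivatives of $f$ and $c$ are unavailable, and their values are inexact.

Lewis and Torczon [10] gave a derivative-free augmented Lagrangian method that keeps the bounds explicit, so that no evaluation violates them. Kolda, Lewis, and Torczon [8], building on Conn, Gould, Sartenaer, and Toint [3], extended this treatment to all of $\mathcal B$. Their analysis rests on a stopping criterion that certifies approximate stationarity from feasible function values at a distance $\Delta$ from the iterate. The quality of the certificate depends on the geometry of the linear constraints.

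With exact values, poor geometry can be offset by reducing $\Delta$. With errors of size $\nu$, there is a limit to how far $\Delta$ can usefully be reduced. This raises a question about the step from [10] to [8]: does keeping general linear constraints explicit cost accuracy that no algorithm can recover? We show that the worst-case answer is governed by their number.

- Up to $\sqrt n$ general linear constraints, together with arbitrary bounds, cost only logarithmic factors. No rank or conditioning assumption is needed.
- With $n^{1/2+\gamma}$ general linear constraints, the loss can be a power of $n$, even for algorithms allowed $\exp(n^{\gamma/8})$ evaluations.
- The loss is caused by the feasibility of the sample points. On our hard instances it disappears, up to logarithms, if only the iterates must satisfy $Ax\ge b$.

The effect of bounded errors has been studied from several directions. Without constraints, finite differences give gradient accuracy of order $\sqrt{nL\nu}$; see Berahas, Cao, Choromanski, and Scheinberg [2]. For convex objectives, the admissible error level is studied by Singer and Vondrák [16], Risteski and Li [14], and, more recently, in [11, 12]. Belloni, Liang, Narayanan, and Rakhlin [1] minimize a convex function over a convex body to within $O(n\nu)$. Hough and Roberts [6] and Roberts [15] construct fully linear models from exact values at feasible points, with error constants that grow with the dimension. We know of no earlier result that locates the number of linear constraints at which the attainable accuracy begins to deteriorate.

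Several of our tools are borrowed. Random simultaneous perturbation of the variables is in the spirit of Spall [17]. Proposition 3.2 adapts the determinant normalization of D. R. Lewis [9] and the optimal design argument of Kiefer and Wolfowitz [7]. Modeling the inner function of a composite objective is standard [5]. The device of errors that conceal a random perturbation of a known function is taken from [14, 16].

The remainder of the paper is organized as follows. Section 2 states the assumptions and the main results. Section 3 constructs the feasible sampling scheme, and Section 4 uses it to minimize an augmented Lagrangian. Section 5 proves the lower bounds. Section 6 considers sample points that may violate the general linear constraints. Section 7 contains some closing remarks.

## 2 The evaluation model and the main results

### 2.1 A comment on notation

Norms are Euclidean for vectors and spectral for matrices, unless stated otherwise. The symbols $C,C_0,C_1,c_0$ denote positive absolute constants, and $O(\cdot)$ hides only absolute constants. Throughout, $n\ge2$ and $1\le r\le n$. A problem with bounds alone is covered by adding a vacuous row. A linear equation counts as two rows.

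### 2.2 The assumptions

Write $F=(f,c)$, and let $J$ be its Jacobian.

**AS1** *A point $x_0\in\mathcal B$ is given, and $f$ is bounded below on $\mathcal B$.*

**AS2** *$F$ is continuously differentiable near $\mathcal B$, and $\|J(x)-J(y)\|\le L\|x-y\|$ on $\mathcal B$, with $L>0$ known.*

**AS3** *$F$ may be evaluated only in $\mathcal B$. An evaluation at $x$ returns $\tilde F(x)$ with $\|\tilde F(x)-F(x)\|\le\nu$, with $\nu>0$ known. The errors are otherwise arbitrary and may depend on earlier evaluations.*

We count evaluations only; auxiliary problems involving known data are assumed to be solved exactly. Stationarity is measured by the projected gradient of the Lagrangian,

$$
q(x,w)=L\,\bigl\|x-P_{\mathcal B}\bigl(x-L^{-1}\nabla_x(f+w^Tc)(x)\bigr)\bigr\|,
$$

where $P_{\mathcal B}$ is the projection onto $\mathcal B$. When $c$ is absent we write $q(x)$.

### 2.3 The threshold

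The following statements concern problem (1) without $c$. Theorem 4.1 treats the general case.

**Theorem 2.1** *Suppose that AS1–AS3 hold. Let $\delta\in(0,1/2)$ and*

$$
\varepsilon\ge C_0(\sqrt n+r)^{1/2}\sqrt{L\nu}\,\log n,\qquad
K=1+L\,\bigl(f(x_0)-\inf\nolimits_{\mathcal B}f\bigr)/\varepsilon^2 .
$$

*There is a randomized algorithm that, with probability at least $1-\delta$, stops within $n^CK\log(K/\delta)$ evaluations and returns $x\in\mathcal B$ with $q(x)\le\varepsilon$.*

**Theorem 2.2** *Let $L,\nu>0$, let $N\ge1$, and put*

$$
\beta=\log(100N),\qquad
\Gamma=\min\Bigl\{\bigl(r/\sqrt{\beta n}\bigr)^{4/5},\ (r/\beta)^{2/7}\Bigr\}.
$$

*In each case below, for every randomized algorithm making at most $N$ evaluations, there are an objective and errors satisfying AS1–AS3, with $f(x_0)-\inf_{\mathcal B}f\le10n\nu$, for which the returned point $x\in\mathcal B$ satisfies the stated inequality with probability at least $0.9$.*

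*(i) If $\beta\le n/8$ and $\mathcal B=\mathbb R^n$, then $q(x)\ge c_0(n/\beta)^{1/4}\sqrt{L\nu}$.*

*(ii) If $\Gamma\ge800$, then there is a polytope $\mathcal B$ with at most $r$ general linear constraints, depending only on $n,r,N,\nu/L$, for which*

$$
q(x)\ge c_0(n/\beta)^{1/4}\,\Gamma^{1/8}\sqrt{L\nu}.
$$

*In (ii) the objective is analytic, and its Hessian lies between $(L/3)I$ and $LI$ on the whole box $l\le x\le u$.*

Part (i) serves as the reference level. Together with Theorem 2.1, it shows that for $r\le\sqrt n$, with polynomial budgets and initial gaps at most $10n\nu$, the best worst-case accuracy is $n^{1/4}\sqrt{L\nu}$ up to logarithmic factors. Part (ii) shows that the exponent in the condition $r\le\sqrt n$ cannot be increased.

**Corollary 2.3** *Fix $\gamma\in(0,1/2]$. Let $r=\lfloor n^{1/2+\gamma}\rfloor$ and $N\le\exp(n^{\gamma/8})$. For all sufficiently large $n$, Theorem 2.2(ii) applies and gives*

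$$
q(x)\ge C^{-1}n^{1/4+\gamma/28}\sqrt{L\nu}.
$$

**Proof.** For large $n$ we have $\beta\le2n^{\gamma/8}$, so $\Gamma\to\infty$. The two terms defining $\Gamma$ give lower bounds for $(n/\beta)^{1/4}\Gamma^{1/8}$ of orders $n^{1/4+\gamma/16}$ and $n^{1/4+1/56}$. Both exponents are at least $1/4+\gamma/28$. □

## 3 Feasible sampling for linearly constrained problems

We wish to perturb the variables independently, because a single evaluation error is then shared among many derivative estimates. Such perturbations violate the general linear constraints and must be corrected. We construct a linear correction that absorbs all the perturbations except a collection of total weight $O(r\log n)$. Those are measured one at a time. The two kinds of measurement account for the terms $\sqrt n$ and $r$ in Theorem 2.1.

Fix $x\in\mathcal B$ and $\Delta>0$. By translation and scaling, assume that $x=0$, $\Delta=1$, and $L=1$. In particular, $l\le0\le u$ and $b\le0$. The original units are restored in (9).

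### 3.1 The moves

Put $S=\lceil\log_2n\rceil$, $\kappa=2(S+1)$, and $M=\kappa n+2r\ge10$. A *move* is a pair $(h,a)\in\mathbb R^n\times\mathbb R^r$. For each coordinate $i$ and each $s=0,\dots,S$, take the two moves $(h,Ah)$ with

$$
h=2^{-s}\min\{u_i,1\}e_i\qquad\text{and}\qquad h=-2^{-s}\min\{-l_i,1\}e_i .
$$

For each row $A_i$, take the two slack moves

$$
(0,\,-\|A_i\|e_i)\qquad\text{and}\qquad(0,\ \min\{-b_i,\|A_i\|\}e_i).
$$

List the moves as $(h_j,a_j)$, and let $H$ and $\bar A$ have columns $h_j$ and $a_j$. Define

$$
\mathcal P=\Bigl\{p\ \Big|\ 0\le p\le1,\ \ \bar Ap=0,\ \ \sum\nolimits_jp_j\|h_j\|^2\le3\Bigr\}.
$$

Discard the zero moves and those for which $p_j=0$ throughout $\mathcal P$. At most $M$ moves remain, and by convexity $\mathcal P$ contains a strictly positive vector.

**Proposition 3.1**

*(i) Every $y\in\mathcal B$ with $\|y\|\le1$ equals $Hp$ for some $p\in\mathcal P$.*

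*(ii) If $0\le\theta\le1/2$ and $\bar A\theta=0$, then $H\theta\in\mathcal B\cap[-1,1]^n$.*

*(iii) For every $\theta$, $\|H\theta\|^2\le\kappa\sum_j\theta_j^2\|h_j\|^2$. In particular, $\|Hp\|^2\le3\kappa$ on $\mathcal P$.*

**Proof.** (i) Represent each $y_i\ne0$ as a fraction of the shortest move that has the right sign and length at least $|y_i|$. Its contribution $p_j\|h_j\|^2$ is at most $2y_i^2$ if $s<S$, and at most $1/n$ if $s=S$. Since

$$
-\min\{-b_i,\|A_i\|\}\le A_iy\le\|A_i\|,
$$

a fraction of one slack move cancels $A_iy$.

(ii) The bounds hold because $\sum_s2^{-s}<2$. The equation $\bar A\theta=0$ gives $A_iH\theta\ge-\min\{-b_i,\|A_i\|\}\ge b_i$.

(iii) At most $\kappa$ moves affect each coordinate. Apply the Cauchy–Schwarz inequality. □

### 3.2 Correcting a move

An invertible change of coordinates in the span of the $a_j$ affects neither $\mathcal P$ nor Proposition 3.1. Identify this span with $\mathbb R^{r'}$, where $r'\le r$. Write $\hat a_j=a_j/\|a_j\|$, with $\hat a_j=0$ if $a_j=0$.

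**Proposition 3.2** *After such a change of coordinates, there is a strictly positive $\hat p\in\mathcal P$ with the following properties. Let*

$$
\hat\theta_j=\min\Bigl\{\hat p_j,\ \frac{\|a_j\|}{r\|h_j\|^2}\Bigr\},\tag{2}
$$

*where the second entry is $+\infty$ if $h_j=0$. Then*

$$
\sum_j\hat\theta_j\|a_j\|\,\hat a_j\hat a_j^T=I,\tag{3}
$$

*and every $p\in\mathcal P$ satisfies*

$$
\sum_jp_j\|a_j\|\le5r,\qquad\sum_jp_j/\hat p_j\le5M.\tag{4}
$$

**Proof.** For invertible $W\in\mathbb R^{r'\times r'}$, let $\Psi(W)$ be the maximum of

$$
\sum_j\theta_j\|Wa_j\|-\frac r2\sum_j\theta_j^2\|h_j\|^2+\frac rM\sum_j\log p_j-\log|\det W|
$$

over $p\in\mathcal P$ and $0\le\theta\le p$. If $r'=0$, omit $W$.

The maximand is concave in $(p,\theta)$. Its logarithmic term makes the maximizing $p$ positive and unique. The maximizing $\theta$ is then unique as well, and is given by (2) with $Wa_j$ in place of $a_j$.

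Taking $\theta=p$ for a fixed positive $p\in\mathcal P$ shows that $\Psi(W)\to\infty$ when $\|W\|\to\infty$ or $\det W\to0$. Hence $\Psi$ has a minimizer. Change coordinates so that the minimizer is $I$, and let $(\hat p,\hat\theta)$ be the associated maximizer.

For $W$ near $I$, the maximizing $p$ stays in a compact set of positive vectors. Danskin's theorem [4] therefore applies: a maximum over a compact set with a unique maximizer may be differentiated with that maximizer held fixed. Setting the derivative at $I$ to zero gives (3). Taking traces gives $\sum_j\hat\theta_j\|a_j\|=r'\le r$.

For $p\in\mathcal P$, the derivative of the maximand from $(\hat p,\hat\theta)$ toward $(p,p)$ is nonpositive:

$$
\sum_j(p_j-\hat\theta_j)\bigl(\|a_j\|-r\hat\theta_j\|h_j\|^2\bigr)+\frac rM\sum_j\Bigl(\frac{p_j}{\hat p_j}-1\Bigr)\le0.
$$

Since $\hat\theta_j\le1$, it follows that

$$
\sum_jp_j\|a_j\|+\frac rM\sum_j\frac{p_j}{\hat p_j}\le r+r\sum_jp_j\|h_j\|^2+r\le5r.
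$$

This proves (4). □

Define a linear correction $R$ and a norm $|\cdot|_*$ on $\mathbb R^{r'}$ by

$$
(Rt)_j=\hat\theta_j\,\hat a_j^Tt,\qquad|t|_*=\max_j|\hat a_j^Tt|\le\|t\|.
$$

From (2), (3), and Proposition 3.1(iii),

$$
\bar ARt=t,\qquad|(Rt)_j|\le\hat p_j|t|_*,\qquad
\|HRt\|^2\le\frac\kappa r\sum_j\hat\theta_j\|a_j\|(\hat a_j^Tt)^2=\frac\kappa r\|t\|^2.\tag{5}
$$

The *corrected moves* and their step lengths are

$$
z_j=h_j-HRa_j,\qquad\alpha_j=\frac1{1+2\|a_j\|}.
$$

By (5), $\alpha_j\|z_j\|^2\le2\|h_j\|^2+(\kappa/r)\|a_j\|$. Thus every $p\in\mathcal P$ satisfies

$$
\sum_jp_jz_j=Hp,\qquad\sum_jp_j\alpha_j\|z_j\|^2\le6+5\kappa.\tag{6}
$$

### 3.3 The sample points

Call a vector $\zeta$ *admissible* if $-\hat p\le\zeta\le1$ and $|\bar A\zeta|_*\le1$. Put

$$
X(\zeta)=\tfrac18H\bigl(2\hat p+\zeta-R\bar A\zeta\bigr)=\tfrac14H\hat p+\tfrac18\sum_j\zeta_jz_j .
$$

Let $\eta=1/(48\log M)$. The set $\mathcal R$ of *random* moves consists of the indices for which

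$$
\|a_j\|\le\eta,\qquad r\hat p_j\|h_j\|^2\le\eta,\qquad\hat p_j\ge M^{-2}.\tag{7}
$$

The remaining indices form the set $\mathcal I$ of *isolated* moves.

For $j\in\mathcal R$, let the $\xi_j$ be independent Bernoulli variables with parameters $\hat p_j/2$, centered to have mean zero. Their variances satisfy $\hat p_j/4\le\sigma_j^2\le\hat p_j/2$. For $j\in\mathcal I$, let $\xi_j=0$. For $j\in\mathcal R$, write $\xi^{j,0}$ and $\xi^{j,1}$ for $\xi$ with its $j$th entry reset to the lower and the upper of its two values. Let $\mathcal G$ be the event $|\bar A\xi|_*\le1/2$.

**Lemma 3.3**

*(i) If $\zeta$ is admissible, then $X(\zeta)\in\mathcal B\cap[-1,1]^n$.*

*(ii) $\mathcal G$ has probability at least $1-M^{-7}$. On $\mathcal G$, the vector $\xi$, the vectors $\xi^{j,0},\xi^{j,1}$ for $j\in\mathcal R$, and the vectors $\xi+\alpha_je_j$ for $j\in\mathcal I$ are all admissible.*

*(iii) For $p\in\mathcal P$, $\sum_{j\in\mathcal I}p_j/\alpha_j=O(r\log M)$.*

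**Proof.** (i) By (5), both $\hat p+\zeta$ and $\hat p-R\bar A\zeta$ have entries in $[0,2]$, and their sum is annihilated by $\bar A$. Apply Proposition 3.1(ii).

(ii) For $j\in\mathcal R$ we have $\hat p_j\|a_j\|\le\eta\hat\theta_j$. If $\hat\theta_j=\hat p_j$, this follows from the first condition in (7). Otherwise $\|a_j\|=r\hat\theta_j\|h_j\|^2$, and it follows from the second.

For a unit vector $e$, the variable $e^T\bar A\xi$ is a sum of independent centered terms bounded by $\eta$. By (3), its variance is at most

$$
\frac12\sum_{j\in\mathcal R}\hat p_j\|a_j\|^2(e^T\hat a_j)^2\le\frac\eta2 .
$$

Bernstein's inequality gives

$$
\Pr\bigl(|e^T\bar A\xi|>1/2\bigr)\le2\exp\bigl(-3/(16\eta)\bigr)=2M^{-9}.
$$

Take the union over the vectors $e=\hat a_j$. Each listed modification of $\xi$ changes $\bar A\xi$ by at most $1/2$ in norm and respects $-\hat p\le\zeta\le1$.

(iii) By (4), the indices violating the first condition in (7) have total $p$-weight at most $5r/\eta$. At most $3r/\eta$ indices violate the second, because $\hat p\in\mathcal P$. An index violating the third has $p_j\le5M\hat p_j\le5/M$. Using (4) once more,

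$$
\sum_{j\in\mathcal I}p_j(1+2\|a_j\|)\le8r/\eta+5+10r.\qquad\square
$$

### 3.4 The critical accuracy result

Algorithm 3.1 estimates the derivative of $F$ along each corrected move. By Lemma 3.3, all its evaluations are feasible.

> **Step 0. [Initialization].** Given $x$, $\Delta$, and $\delta\in(0,1/2)$, construct the quantities of Sections 3.1–3.3. Set $N_0=\lceil CM^{10}\log(1/\delta)\rceil$.
>
> **Step 1. [Draw].** Draw $N_0$ independent copies of $\xi$ conditioned on $\mathcal G$. Testing $\mathcal G$ requires no evaluation.
>
> **Step 2. [Random moves].** Fit the values $\tilde F(X(\xi))$ by $g_0+\frac18\sum_{j\in\mathcal R}\xi_jg_j$ in the least-squares sense.
>
> **Step 3. [Isolated moves].** For $j\in\mathcal I$, let $g_j$ be the average over the draws of
> $$\frac8{\alpha_j}\bigl[\tilde F(X(\xi+\alpha_je_j))-\tilde F(X(\xi))\bigr].$$
>
> **Step 4. [Return].** Return the matrix $\hat J$ with columns $g_j$, $j\in\mathcal R\cup\mathcal I$.
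>
> **Algorithm 3.1:** A linear model from feasible evaluations.

**Theorem 3.4** *Suppose that AS2 and AS3 hold. With probability at least $1-\delta$, the output of Algorithm 3.1 satisfies, in the scaled units,*

$$
\max_{p\in\mathcal P}\|\hat Jp-J(0)Hp\|=O\bigl(\kappa+(\sqrt M+r\log M)\nu\bigr).\tag{8}
$$

*In the original units, with the moves $h_j$ multiplied by $\Delta$, this gives*

$$
\max_{p\in\mathcal P}\|\hat Jp-J(x)Hp\|\le C\bigl(L\Delta^2+(\sqrt n+r)\nu\bigr)\log n.\tag{9}
$$

**Proof.** For admissible $\zeta$, let

$$
\psi(\zeta)=F(X(\zeta))-F(0)-J(0)X(\zeta),
$$

and let $\psi(\zeta)=0$ otherwise. Lemma 3.3(i) gives $\|\psi\|\le n/2$. Let $D(\xi)=J(X(\xi))-J(0)$ on $\mathcal G$, let $D(\xi)=0$ otherwise, and put $\bar D=\mathbb E D(\xi)$. Here and below, $\mathbb E$ is the unconditioned expectation.

Since $\alpha_j\ge1/2$ on $\mathcal R$, Proposition 3.1(iii) and (6), with $p=\hat p$, give

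$$
\mathbb E\|X(\xi)\|^2=\tfrac1{16}\|H\hat p\|^2+\tfrac1{64}\sum_{j\in\mathcal R}\sigma_j^2\|z_j\|^2=O(\kappa).
$$

Hence

$$
\|\bar D\|=O(\sqrt\kappa).\tag{10}
$$

*Sampling errors.* Let $Z=(1,(\xi_j/\sigma_j)_{j\in\mathcal R})$. Then $\mathbb EZZ^T=I$, and (7) gives $\|Z\|^2\le5M^3$. Each of $ZZ^T$, $\psi(\xi)Z^T$, and $D(\xi)$ has Frobenius norm at most $5M^3$. Conditioning on $\mathcal G$ therefore changes their expectations by at most $10M^{-4}\le M^{-2}/2$.

We use Hoeffding's inequality in Hilbert space [13]: the average of $N_0$ independent copies of a vector bounded by $\Lambda$ differs from its mean by more than $t$ with probability at most $2\exp(-N_0t^2/(8\Lambda^2))$. Denote the three sample averages by $\Sigma$, $T$, and $\hat D$. With probability at least $1-\delta$,

$$
\|\Sigma-I\|,\quad\|T-\mathbb E\psi Z^T\|,\quad\|\hat D-\bar D\|\ \le\ M^{-2}.\tag{11}
$$

Assume (11), and let $p\in\mathcal P$ be arbitrary.

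*The random moves.* Put $v=(0,(p_j/\sigma_j)_{j\in\mathcal R})$. By (4), $\|v\|^2\le20M$. Least squares reproduces the affine part of $F$ exactly. If $\epsilon_s$ is the evaluation error at the $s$th draw, then

$$
\sum_{j\in\mathcal R}p_j\bigl(g_j-J(0)z_j\bigr)=8T\Sigma^{-1}v+\frac8{N_0}\sum_s\epsilon_sZ_s^T\Sigma^{-1}v .
$$

By the Cauchy–Schwarz inequality, the last term has norm at most $8\nu(v^T\Sigma^{-1}v)^{1/2}=O(\nu\sqrt M)$, whatever the errors are. Since $\|\mathbb E\psi Z^T\|\le n/2$, (11) shows that the first term equals $8(\mathbb E\psi Z^T)v+O(1)$.

The Bernoulli variables are independent, so

$$
(\mathbb E\psi Z^T)v=\sum_{j\in\mathcal R}p_j\,\mathbb E\bigl[\psi(\xi^{j,1})-\psi(\xi^{j,0})\bigr].
$$

On $\mathcal G$, the points $X(\xi^{j,1})$ and $X(\xi^{j,0})$ are feasible and differ by $z_j/8$. One of them is $X(\xi)$. The difference in brackets is therefore $D(\xi)z_j/8+O(\|z_j\|^2)$. The complement of $\mathcal G$ contributes at most $M\cdot n\cdot M^{-7}\le1$ to the whole sum. Using (6), we obtain

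$$
\sum_{j\in\mathcal R}p_j\bigl(g_j-J(0)z_j\bigr)=\bar D\sum_{j\in\mathcal R}p_jz_j+O(\kappa+\nu\sqrt M).\tag{12}
$$

*The isolated moves.* For $j\in\mathcal I$, Taylor expansion at each sample point gives

$$
g_j-J(0)z_j=\hat Dz_j+O\bigl(\alpha_j\|z_j\|^2+\nu/\alpha_j\bigr).
$$

By (4) and (5), $\sum_jp_j\|z_j\|\le M+5\sqrt{\kappa r}\le6M$. Hence (6), (11), and Lemma 3.3(iii) yield

$$
\sum_{j\in\mathcal I}p_j\bigl(g_j-J(0)z_j\bigr)=\bar D\sum_{j\in\mathcal I}p_jz_j+O(\kappa+\nu r\log M).\tag{13}
$$

The same matrix $\bar D$ occurs in (12) and (13). When the two are added, the corrections cancel by (6), leaving $\bar DHp$. This is $O(\kappa)$ by (10) and Proposition 3.1(iii), which proves (8). Finally, $\kappa=O(\log n)$ and $M=O(n\log n)$ give (9). □

## 4 An augmented Lagrangian algorithm

### 4.1 The subproblem

Choose $\rho\ge0$, a multiplier estimate $\lambda$ with $\|\lambda\|\le\rho$, and a penalty parameter $\mu\ge0$. Define

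$$
\Phi(x)=\phi(F(x)),\qquad
\phi(f,c)=f+\max_{\|w\|\le\rho}\Bigl\{w^Tc-\frac\mu2\|w-\lambda\|^2\Bigr\}.
$$

If $\mu>0$ and the Hestenes–Powell estimate $\lambda+c/\mu$ has norm at most $\rho$, this is the usual augmented Lagrangian $f+\lambda^Tc+\|c\|^2/(2\mu)$. If $\mu=0$, it is $f+\rho\|c\|$. In all cases $\phi$ is convex with Lipschitz constant $1+\rho$, and $\Phi$ is bounded below on $\mathcal B$.

Let $\Delta$ satisfy $L\Delta^2\ge(\sqrt n+r)\nu$, and put $E=C_1L\Delta^2\log n$. We choose $C_1\ge2$ so large that (9) implies the following for every $p\in\mathcal P$:

$$
\tilde F(x)+\tfrac12\hat Jp\ \text{ is within $E$ of both }\ F(x)+\tfrac12J(x)Hp\ \text{ and }\ F(x+\tfrac12Hp).\tag{14}
$$

This is possible because $x+Hp/2\in\mathcal B$ and $\|Hp\|^2\le3\kappa\Delta^2$.

> **Step 0. [Initialization].** Set $x=x_0$ and $k=1$.
>
> **Step 1. [Model].** Evaluate $\tilde F(x)$. Run Algorithm 3.1 at $x$ with radius $\Delta$ and failure probability $\delta/(2k^2)$.
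>
> **Step 2. [Trial step].** Find a saddle point $(p_*,w)$ of
> $$\min_{p\in\mathcal P}\ \max_{\|w\|\le\rho}\ (1,w)^T\bigl(\tilde F(x)+\tfrac12\hat Jp\bigr)-\frac\mu2\|w-\lambda\|^2,$$
> and let $V$ be the saddle value.
>
> **Step 3. [Test for convergence].** If $\phi(\tilde F(x))-V\le3(1+\rho)E$, stop and return $(x,w)$.
>
> **Step 4. [Advance].** Replace $x$ by $x+Hp_*/2$, increase $k$ by one, and return to Step 1.
>
> **Algorithm 4.1:** Minimization of the augmented Lagrangian with feasible evaluations.

### 4.2 The relationship between $\Delta$ and stationarity

To conclude that $c(x)$ is small we use a uniform constraint qualification.

**AS4** *There are $B_f,\omega>0$ such that the following holds whenever $x\in\mathcal B$ and $\Phi(x)\le\Phi(x_0)$. We have $\|\nabla f(x)\|\le B_f$, and for each unit vector $e$ there is $y\in\mathcal B$ with $\|y-x\|\le1$ and $e^Tc'(x)(y-x)\le-\omega$.*

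**Theorem 4.1** *Suppose that AS1–AS3 hold and $L\Delta^2\ge(\sqrt n+r)\nu$. With probability at least $1-\delta$, Algorithm 4.1 stops within*

$$
1+\frac{\Phi(x_0)-\inf_{\mathcal B}\Phi}{(1+\rho)E}
$$

*iterations, and its output satisfies*

$$
q(x,w)\le10(1+\rho)E/\Delta=10C_1(1+\rho)L\Delta\log n.\tag{15}
$$

*Suppose also that AS4 holds, $\rho\ge\max\{1,4B_f/\omega\}$, $\Delta\le1$, and $E/\Delta\le\omega/80$. Then, on the same event,*

$$
\|c(x)\|\le20E+4\mu\rho.\tag{16}
$$

**Proof.** With probability at least $1-\delta$, (14) holds at every iteration. An accepted step then reduces $\Phi$ by more than $(1+\rho)E$. This gives the iteration bound.

At termination, put

$$
g=\nabla_x(f+w^Tc)(x),\qquad\Lambda(w)=f(x)+w^Tc(x)-\frac\mu2\|w-\lambda\|^2 .
$$

The saddle property, the stopping test, and (14) give

$$
\Lambda(w)+\tfrac12g^THp\ge\Phi(x)-5(1+\rho)E\qquad(p\in\mathcal P).\tag{17}
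$$

Since $\Lambda(w)\le\Phi(x)$, Proposition 3.1(i) shows that

$$
g^T(y-x)\ge-10(1+\rho)E\qquad(y\in\mathcal B,\ \|y-x\|\le\Delta).\tag{18}
$$

Let $s=P_{\mathcal B}(x-g/L)-x$, so that $g^Ts\le-L\|s\|^2$. If $\|s\|\le\Delta$, then (15) is immediate. Otherwise it follows from (18) with $y=x+\Delta s/\|s\|$.

For (16), we first bound $w$. If $w\ne0$, take $y$ from AS4 with $e=w/\|w\|$, and apply (18) to $x+\Delta(y-x)$. This gives

$$
\omega\|w\|\le B_f+20\rho E/\Delta\le\omega\rho/2.
$$

Thus $\|w\|\le\rho/2$. If $c(x)\ne0$, the vector $w'=w+\rho\,c(x)/(2\|c(x)\|)$ has norm at most $\rho$. By (17) with $p=0$,

$$
\frac\rho2\|c(x)\|-2\mu\rho^2\le\Lambda(w')-\Lambda(w)\le10\rho E.
$$

This is (16). □

**Proof of Theorem 2.1.** Apply Theorem 4.1 with $\rho=0$, $\Delta=\varepsilon/(10C_1L\log n)$, and $C_0=10C_1$. There are $O(K\log n)$ iterations, and the $k$th uses $O(M^{11}\log(2k/\delta))$ evaluations. □

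In [8] the step-length tolerance is tightened as the penalty parameter decreases. Here the admissible values of $\Delta$ do not depend on $\mu$, because we model $F$ rather than $\Phi$. One may therefore take $\mu\le E/\rho$ from the outset.

## 5 The lower bounds

### 5.1 Concealing a random objective

Both parts of Theorem 2.2 use the following reduction.

**Lemma 5.1** *Let $f=f_0+\varphi$, where $f_0$ is fixed, $\varphi$ is drawn from a finite family, and $\nabla f$ is $L_0$-Lipschitz on $\mathcal B$. Suppose that, for each fixed $y\in\mathcal B$,*

$$
\Pr\bigl(|\varphi(y)|>\nu_0\bigr)\le3e^{-\beta},\qquad\Pr\bigl(q(y)<q_0\bigr)\le0.05,
$$

*where $q$ is defined with $L_0$. Then there is a dilate of $\mathcal B$ on which, for every randomized algorithm making at most $N$ evaluations, some instance with constants $L,\nu$ forces*

$$
q\ge q_0\sqrt{L\nu/(L_0\nu_0)}
$$

*with probability at least $0.9$. The objective values of this instance are those of $f$ multiplied by $\nu/\nu_0$.*

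**Proof.** First let $L=L_0$ and $\nu=\nu_0$. Return $f_0(y)$ when $|\varphi(y)|\le\nu_0$, and return $f(y)$ otherwise.

Fix the random choices of the algorithm and run it with the answers $f_0$. Its sample points and its output do not depend on $\varphi$. With probability at least $1-3Ne^{-\beta}-0.05\ge0.9$, the actual run coincides with this run and the output has $q\ge q_0$. Averaging over the algorithm's choices gives one $\varphi$ for which $q\ge q_0$ with probability at least $0.9$.

In general, replace $f$ by $(\nu/\nu_0)f(\cdot/s)$ on $s\mathcal B$, where $s^2=L_0\nu/(L\nu_0)$. This multiplies $q$ by $\nu/(\nu_0s)=\sqrt{L\nu/(L_0\nu_0)}$. □

**Proof of Theorem 2.2(i).** Let $v$ be uniform on $\{\pm n^{-1/2}\}^n$, and take

$$
x_0=0,\qquad f_0(y)=\tfrac12\|y\|^2,\qquad\varphi(y)=-\tfrac14v^Ty\,e^{-\|y\|^2}.
$$

Here $L_0$ is an absolute constant. Put $\nu_0=\sqrt{2\beta/n}\le1/2$. For fixed $y$, Hoeffding's inequality gives $|v^Ty|\le\nu_0\|y\|$ with probability at least $1-2e^{-\beta}$. On this event $|\varphi(y)|\le\nu_0$.

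If $\|y\|\ge1$, then $\|\nabla f(y)\|\ge1/2$. If $\|y\|\le1$, then on the same event the component of $\nabla f(y)$ orthogonal to $y$ has norm at least $\sqrt{1-\nu_0^2}/(4e)$. The initial gap is at most $1$. Lemma 5.1 gives the result. □

### 5.2 The polytope

Assume now that $\Gamma\ge800$. By Bertrand's postulate there is $k\in[\Gamma/4,\Gamma]$ such that $k-1$ is prime. In particular, $k\ge200$. The projective plane of order $k-1$ has $v=k^2-k+1$ points and $v$ lines. Each line contains $k$ points, each point lies on $k$ lines, and two distinct lines meet in exactly one point. Put

$$
G=\Bigl\lfloor\frac r{3(v+1)}\Bigr\rfloor,\qquad d=\lfloor n/r\rfloor+1\ge2.
$$

Since $200\le k\le r^{2/7}$, we have $Gk^2\asymp r$ and $d\asymp n/r$, with absolute constants.

Introduce a variable $t_\ell\in[0,1]$ for each line $\ell$, and variables $s_{\pi,1},\dots,s_{\pi,d}\in[0,1]$ for each point $\pi$. Impose the covering constraints

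$$
\sum_\ell t_\ell\le1,\qquad\sum_{i=1}^ds_{\pi,i}\le T_\pi:=\sum_{\ell\ni\pi}t_\ell .\tag{19}
$$

Let $\mathcal B$ be the product of $G$ copies of this polytope. It has $G(v+1)\le r$ general constraints and $Gv(d+1)\le n$ variables. Any remaining variables are fixed at zero by their bounds.

Index the copies by $g$; we omit this index from $s$ and $t$. Give $y=(s,t)$ the norm

$$
\|y\|^2=\frac1G\sum_g\Bigl(\sum_\ell t_\ell^2+\frac1k\sum_{\pi,i}s_{\pi,i}^2\Bigr).
$$

This is the Euclidean norm after a rescaling of the individual variables, which preserves the form of (1). Gradients, inner products, and projections below refer to this norm.

On $\mathcal B$ we have $T_\pi\le1$ and $\sum_\pi T_\pi\le k$, so $\|y\|^2\le2$. Since the variables are nonnegative, $\mathcal B$ has diameter at most $2$.

### 5.3 The objective

In each copy choose a line $\ell_g$ uniformly. For each $\pi\in\ell_g$, choose an ordered pair $(i_\pi,i'_\pi)$ of distinct indices uniformly. All choices are independent. For $\pi\in\ell_g$ put

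$$
D_\pi=s_{\pi,i_\pi}-s_{\pi,i'_\pi},\qquad Q_\pi=\sum_{\ell\ni\pi,\ \ell\ne\ell_g}t_\ell^2,
$$

and define

$$
f_0(y)=4\|y\|^2,\qquad\varphi(y)=-\frac1{Gk}\sum_g\sum_{\pi\in\ell_g}D_\pi e^{-kQ_\pi}.\tag{20}
$$

An algorithm can make room for a large change in $s_{\pi,i}$ by putting weight on a line through $\pi$. If it chooses the wrong line, the exponential factor suppresses the response. The next lemma shows that this suppression requires only bounded curvature.

**Lemma 5.2** *On the box $0\le s,t\le1$ we have $\|\nabla^2\varphi\|\le4$. Consequently $4I\preceq\nabla^2f\preceq12I$ there, and $\|\nabla f\|\le19$ on $\mathcal B$.*

**Proof.** Every line other than $\ell_g$ meets $\ell_g$ in exactly one point. The terms of (20) therefore involve disjoint groups of variables.

Consider a direction in which $D_\pi$ changes at rate $a$ and the vector of line variables in $Q_\pi$ changes at speed $a'$. Since $|D_\pi|\le1$, the second derivative of $k^{-1}D_\pi e^{-kQ_\pi}$ has absolute value at most

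$$
\Bigl(4|a|a'\sqrt{Q_\pi}+(2+4kQ_\pi)a'^2\Bigr)e^{-kQ_\pi}
\le\frac{2|a|a'}{\sqrt k}+3a'^2\le\frac{a^2}k+4a'^2 .
$$

Moreover, $a^2$ is at most twice the sum of the squared rates of the two variables in $D_\pi$. Summing proves the Hessian bound.

Finally, $\|\nabla f(0)\|=\sqrt2$, so $\|\nabla f\|\le13\sqrt2<19$ on $\mathcal B$. □

**Lemma 5.3** *For each fixed $y\in\mathcal B$, with probability at least $1-3e^{-\beta}$,*

$$
|\varphi(y)|\le\nu_0:=C\sqrt{\beta/n}\ \Gamma^{-1/4}.
$$

**Proof.** Put $\vartheta=k^{-1/2}$ and

$$
V_g=\sum_{\pi\in\ell_g}T_\pi^2e^{-2kQ_\pi}\in[0,k].
$$

We first show that $\mathbb EV_g\le16\vartheta$.

Call a line *light* if $t_\ell\le\vartheta$. Let $U_\pi$ be the total weight of the light lines through $\pi$. Let $W_\pi$ be the total weight of the remaining lines through $\pi$, excluding $\ell_g$. Then $W_\pi\le Q_\pi/\vartheta=\vartheta kQ_\pi$. Hence $W_\pi e^{-kQ_\pi}\le\min\{\vartheta,T_\pi\}$, and

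$$
T_\pi^2e^{-2kQ_\pi}\le3\bigl(t_{\ell_g}^2+U_\pi^2+\vartheta T_\pi\bigr).
$$

The incidence properties of the plane give

$$
\sum_\pi U_\pi^2=(k-1)\sum_{\ell\text{ light}}t_\ell^2+\Bigl(\sum_{\ell\text{ light}}t_\ell\Bigr)^2\le k\vartheta+1 .
$$

Each point lies on $\ell_g$ with probability $k/v$, and $\mathbb Et_{\ell_g}^2\le1/v$. Since $k^2/v\le4/3$ and $k\vartheta\ge1$,

$$
\mathbb EV_g\le\frac{3k}v(2+2k\vartheta)\le16\vartheta .
$$

The $V_g$ are independent, and $\mathbb Ee^{V_g/k}\le\exp(2\mathbb EV_g/k)$. Markov's inequality therefore gives, with probability at least $1-e^{-\beta}$,

$$
\sum_gV_g\le32G\vartheta+k\beta.\tag{21}
$$

Condition on lines satisfying (21). The variables $D_\pi e^{-kQ_\pi}$ are then independent, symmetric, and bounded by $1$. By (19), $\mathbb ED_\pi^2\le2T_\pi^2/d$, so their total variance is at most $(2/d)\sum_gV_g$. By Bernstein's inequality, with conditional probability at least $1-2e^{-\beta}$,

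$$
|\varphi(y)|=\frac1{Gk}\,O\Bigl(\sqrt{\beta G\vartheta/d}+\beta\sqrt{k/d}+\beta\Bigr)
=O\Bigl(\sqrt{\frac\beta n}\,k^{-1/4}+\frac{\beta k^{3/2}}{\sqrt{rn}}+\frac{\beta k}r\Bigr).
$$

In the last expression, the second term is at most the first because $k\le(r/\beta)^{2/7}$. The third is at most the first because $k\le(r/\sqrt{\beta n})^{4/5}$. Since $k\ge\Gamma/4$, the result follows. □

**Lemma 5.4** *With $L_0=12$, each fixed $y\in\mathcal B$ satisfies $q(y)\ge1/15$ with probability at least $0.99$.*

**Proof.** Define $y_*\in\mathcal B$ by setting $t_{\ell_g}=1$ and $s_{\pi,i_\pi}=1$ for $\pi\in\ell_g$, with all other variables zero. At the point $y$, put $\tau=G^{-1}\sum_gt_{\ell_g}$. Since $\mathbb E\tau\le1/v$, we have $\tau\le1/250$ with probability at least $0.99$.

In the direction $y_*-y$, the derivatives of $D_\pi$ and $Q_\pi$ are $1-D_\pi$ and $-2Q_\pi$. The derivative of $D_\pi e^{-kQ_\pi}$ is thus

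$$
e^{-kQ_\pi}\bigl(1+(2kQ_\pi-1)D_\pi\bigr)\ge e^{-kQ_\pi}-T_\pi .
$$

In each copy,

$$
\sum_{\pi\in\ell_g}Q_\pi\le1,\qquad\sum_{\pi\in\ell_g}T_\pi\le kt_{\ell_g}+1 .
$$

By Jensen's inequality, the average of $e^{-kQ_\pi}$ over $\ell_g$ is at least $1/e$. The second estimate also gives $\langle y,y_*\rangle\le2\tau+1/k$. Therefore, when $\tau\le1/250$,

$$
\langle\nabla f(y),y_*-y\rangle\le-\frac1e+\Bigl(\tau+\frac1k\Bigr)+8\Bigl(2\tau+\frac1k\Bigr)\le-\frac14 .
$$

Let $y_+=P_{\mathcal B}(y-\nabla f(y)/12)$. The projection inequality gives

$$
-\langle\nabla f(y),y_*-y_+\rangle\le12\langle y_+-y,y_*-y_+\rangle\le24\|y_+-y\|.
$$

Adding $-\langle\nabla f(y),y_+-y\rangle\le19\|y_+-y\|$, we obtain $1/4\le43\|y_+-y\|$. Hence $q(y)\ge3/43>1/15$. □

**Proof of Theorem 2.2(ii).** Apply Lemma 5.1 with $L_0=12$, $q_0=1/15$, and $\nu_0$ from Lemma 5.3. Lemma 5.2 gives the Hessian bounds.

Before scaling, $f$ varies by at most $10$ on $\mathcal B$. We may take $C\ge1$ in Lemma 5.3, so that $\nu_0\ge1/n$. After scaling, the gap from any starting point is therefore at most $10n\nu$. □

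## 6 Relaxing the linear constraints at the sample points

The feasibility of the iterates can be separated from that of the sample points.

**Corollary 6.1** *Suppose that AS1 holds, that AS2 holds on the box $l\le x\le u$, and that evaluations with errors at most $\nu$ are permitted throughout this box. Then Theorem 2.1 holds with $\sqrt n+1$ in place of $\sqrt n+r$, and all iterates still lie in $\mathcal B$.*

**Proof.** Construct $\mathcal P$, $H$, and $\hat J$ for the box with one vacuous row. In Step 2 of Algorithm 4.1, restrict $p$ by the further condition $x+Hp/2\in\mathcal B$. The restricted set is convex and compact, and it contains $0$. It also contains a representation $y-x=Hp$ of every $y\in\mathcal B$ with $\|y-x\|\le\Delta$, because $(x+y)/2\in\mathcal B$. The proof of Theorem 4.1 now applies without change. □

The objectives of Section 5.3 satisfy the smoothness hypothesis of this corollary. Take $r=\lfloor n^{1/2+\gamma}\rfloor$, with $\gamma\in(0,1/2]$ fixed and $n$ large, and set the target accuracy at $2C_0n^{1/4}\sqrt{L\nu}\log n$. On the instances of Corollary 2.3 with $N=\lfloor\exp(n^{\gamma/8})\rfloor$, polynomially many evaluations suffice if the sample points need satisfy only the bounds. If they must also satisfy $Ax\ge b$, then more than $\exp(n^{\gamma/8})$ evaluations are needed to guarantee success with probability above $0.1$.

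## 7 Conclusion

We have determined, up to subpolynomial factors, how many general linear constraints a randomized derivative-free method can keep explicit without a polynomial loss in worst-case accuracy. Up to $\sqrt n$ of them behave like simple bounds, regardless of their conditioning. Any larger power of $n$ can cause a loss that no polynomial number of feasible evaluations removes.

The size of the loss above the threshold remains open. At $r=n$, for example, our lower and upper bounds on the accuracy have exponents $2/7$ and $1/2$. The results concern what can be learned from evaluations: we have not tried to reduce the large degree of the polynomial in Algorithm 3.1, and we make no claim about its practical efficiency.
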